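\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\HH}{\mathfrak H}
\newcommand{\st}{\mathfrak s}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Near-Optimal Bounds for Unweighted Empirical Risk Minimization in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what agnostic active classification can achieve when the model is trained by plain empirical risk minimization (ERM) on the queried data, without importance weights, imputed labels or a shrinking hypothesis class. A single safeguard removes the effect of sampling bias: query every point whose prediction can be flipped at a small cost in training error. Every query algorithm that obeys it satisfies a computable generalization bound with no representativeness term. Up to logarithms, the safeguard reaches excess risk $\varepsilon\lesssim\beta$ with $d\min\{\st,1/\beta\}\beta^2/\varepsilon^2$ labels, where $d$ is the VC dimension, $\st$ the star number and $\beta$ a bound on the optimal risk. We prove that no query algorithm does better in the worst case. In particular, for linear classifiers in six or more dimensions, no choice of queries lets plain ERM beat the passive minimax rate at high accuracy, although unrestricted active learners gain a factor $1/\beta$.
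\end{abstract}

\section{Introduction}

The ERM principle justifies the most common way of training a classifier: on an i.i.d.\ sample, a hypothesis with the fewest mistakes has nearly the smallest true risk. In active learning (AL), a query algorithm decides which points get labeled, so the sample is biased. In practice the training step is usually left unchanged. One minimizes the unweighted error on all queried data over the whole hypothesis class, which we call \emph{plain ERM}. Combined with natural informativeness criteria, it can converge to the wrong hypothesis~\cite{Das11}.

The theory has responded in two ways. The first keeps plain ERM and asks that the queries also be \emph{representative}. Following~\cite{WY15,SZGW20}, Menden, Saleh and Iske~\cite{MSI24} propose an ERM principle for AL that adds to the passive bound an integral probability metric between the query distribution and the true marginal. Their aim is a principled design of query algorithms. However, the query distribution is fixed in advance, and the added term does not vanish when the queries concentrate on informative points.

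The second response changes the training step. One discards hypotheses permanently~\cite{BBL06}, imputes the missing labels~\cite{DHM07,Hsu10}, or uses importance weights~\cite{BDL09,BHLZ10,FF26}. With no restriction on training, Hanneke~\cite{Han25} showed that $O(d\beta^2/\varepsilon^2)+\tilde O(d\min\{\st,1/\varepsilon\})$ labels suffice at constant confidence. The guarantees that we know for uncorrected training on adaptive queries assume realizability~\cite{CAL94}, a well-specified model~\cite{CKNS15}, or a particular high-dimensional data model~\cite{CL26}.

This leaves open the question behind~\cite{MSI24}: how much can the design of the queries alone achieve? We answer it for binary classification under arbitrary noise. On the positive side, a pure informativeness rule suffices. With a fixed threshold, plain ERM on its queries even returns \emph{exactly} the hypotheses that it would return if all the data were labeled. On the negative side, this rule is minimax optimal for plain ERM up to logarithms. Reaching the rate of~\cite{Han25} therefore requires a change in training, already for linear classifiers. Table~\ref{tab} summarizes the rates.

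\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
& Worst class with given $d,\st$ & Linear classifiers on $\mathbb R^p$, $p\ge6$\\
\hline
Passive learning & $d\beta/\varepsilon^2$ & $p\beta/\varepsilon^2$\\
AL, any training~\cite{BDL09,Han25} & $d\beta^2/\varepsilon^2$ & $p\beta^2/\varepsilon^2$\\
AL, plain ERM (this paper) & $d\min\{\st,1/\beta\}\,\beta^2/\varepsilon^2$ & $p\beta/\varepsilon^2$\\
\hline
\end{tabular}
\caption{Minimax number of labels, up to logarithmic factors, for small $\beta$ and sufficiently small $\varepsilon$. The last row is given by Theorems~\ref{thm:labels}, \ref{thm:lower} and~\ref{thm:linear}.}
\label{tab}
\end{table}

\textbf{Organization.} Section~\ref{sec:prelim} collects the tools that we need. Section~\ref{sec:risk} proves the ERM principle, and Section~\ref{sec:count} bounds its cost in labels. Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app} treats bounded noise.

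\section*{Notation}

The pair $(X,Y)$ has distribution $P$ on $\mathbb X\times\{-1,1\}$, with marginal $P_X$. The class $\HH$ of classifiers has VC dimension $1\le d<\infty$, and we make the usual measurability assumptions. The true risk is $R(h)=P(h(X)\ne Y)$. We assume that its minimum $R^*$ over $\HH$ is attained at some $h^*$, and $\beta\le1$ denotes an upper bound on $R^*$. We write $\Delta_h=\{x:h(x)\ne h^*(x)\}$ and $[k]=\{1,\dots,k\}$. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $C,c>0$ are universal constants that may change from line to line.

For the upper bounds, the data form an i.i.d.\ stream $(X_t,Y_t)_{t\le n}$ with $n\ge2$. When $X_t$ arrives, the query algorithm decides once and for all whether to query $Y_t$. We let $L_t(h)$ be the number of mistakes of $h$ on the examples queried up to time $t$, and we set
\[
\hat L_t=\min_{h\in\HH}L_t(h),\qquad \Gamma_t(h)=L_t(h)-L_t(h^*),\qquad D=C_0\bigl(d\log n+\log(1/\delta)\bigr),
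\]
where $C_0$ is a sufficiently large universal constant.

\section{Preliminaries}\label{sec:prelim}

We use the passive ERM principle in the following form, due to Vapnik and Chervonenkis.

\begin{theorem}\label{thm:vc}
Let $N(A)$ count how many of $m$ i.i.d.\ examples fall in $A$. With probability at least $1-\delta$, every $A$ in a given class of VC dimension at most $d$ satisfies
\[
\bigl|\sqrt{N(A)}-\sqrt{mP(A)}\bigr|\le2\sqrt{d\log(2m+1)+\log(8/\delta)}.
\]
\end{theorem}
\begin{proof}
See~\cite[Theorem 5.1]{BBL05}, combined with Sauer's lemma.
\end{proof}

Apply this on every time interval $I\subseteq[n]$ to the sets
\[
\{h(X)=Y\ne h^*(X)\},\quad\{h(X)\ne Y=h^*(X)\},\quad\{h^*(X)\ne Y\},\quad\{h(X)\ne h'(X)\}
\]
with $h,h'\in\HH$. They form a class of VC dimension $O(d)$. We obtain an event $\mathcal E$ of probability at least $1-\delta/2$ on which all these deviations are at most $\sqrt D$. It does not depend on the query algorithm.

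Given $h$ and $I$, let $u$ and $v$ count the examples of $I$, queried or not, in the first and the second of these sets. Then $\E v-\E u=|I|(R(h)-R^*)\ge0$, so $\sqrt u\le\sqrt v+2\sqrt D$ on $\mathcal E$. On $\mathcal E$ we thus have
\begin{align}
u-v&\le4\sqrt{Du},\label{eq:gain}\\
|I|\,(R(h)-R^*)&\le v-u+2\sqrt{Du}+2\sqrt{Dv}+D,\label{eq:excess}\\
L_t(h^*)&\le\bigl(\sqrt{\beta t}+\sqrt D\bigr)^2\le2\beta t+2D.\label{eq:noise}
\end{align}

\begin{definition}[Star Number~\cite{HY15} and Disagreement Coefficient~\cite{Han07}]
The star number $\st$ is the supremum of all $k$ for which there are $h_0,\dots,h_k\in\HH$ and $x_1,\dots,x_k$ such that, for $i,j\in[k]$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It satisfies $\st\ge d$. The disagreement coefficient is
\[
\theta(r_0)=\max\Bigl\{1,\ \sup_{r\ge r_0}\tfrac1r\,P_X\Bigl(\bigcup\{\Delta_h:P_X(\Delta_h)\le r\}\Bigr)\Bigr\}.
\]
\end{definition}

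\begin{lemma}\label{lem:mart}
Let $\xi_j\in\{0,1\}$ be adapted random variables with conditional means $p_j$. With probability at least $1-2e^{-D}$, for all $t$,
\[
\sum_{j\le t}p_j\le2\sum_{j\le t}\xi_j+2D\qquad\text{and}\qquad\sum_{j\le t}\xi_j\le2\sum_{j\le t}p_j+D.
\]
\end{lemma}
\begin{proof}
Apply Ville's maximal inequality to the supermartingales $\exp\sum_{j\le t}((1-e^{-1})p_j-\xi_j)$ and $\exp\sum_{j\le t}(\xi_j-(e-1)p_j)$.
\end{proof}

\section{Plain ERM in Active Learning}

\subsection{Bounding the True Risk}\label{sec:risk}

\begin{definition}[Safeguarded Query Algorithm]\label{def:safe}
Set
\[
a_t=\sqrt{D(\hat L_t+D)},\qquad\tau_t=60a_t,\qquad V_t=\{h\in\HH:L_t(h)\le\hat L_t+\tau_t\}.
\]
The point $X_t$ is \emph{contested} if two members of $V_{t-1}$ disagree on it. A query algorithm is \emph{safeguarded} if it queries every contested point. It may query any other points as well.
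\end{definition}

In other words, $X_t$ is contested if forcing either prediction at $X_t$ costs at most $\tau_{t-1}$ additional training mistakes. The sets $V_t$ are not nested, since a rejected hypothesis can profit from the biased sample and return. However, once it is back, it is compared with $h^*$ on unbiased data. To become a minimizer it must then close a gap of order $\tau_t$, which is more than chance allows.

Let $r_t$ be the first time $r\ge0$ with $\tau_r\ge\tau_t/2$. Both $\tau_t$ and $r_t$ are known to the learner.

\begin{theorem}[ERM Principle for AL]\label{thm:erm}
On $\mathcal E$, for every safeguarded query algorithm, every $t\le n$ with $t>r_t$, and every minimizer $h$ of $L_t$ over $\HH$,
\[
R(h)\le R^*+\frac{\tau_t}{t-r_t}.
\]
\end{theorem}

\begin{proof}
Suppose that $h,h^*\in V_j$ for all $r\le j<t$. Then every point of $I=(r,t]$ on which they disagree is queried. The counts $u,v$ for $h$ and $I$ therefore satisfy
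\begin{equation}\label{eq:faithful}
\Gamma_t(h)-\Gamma_r(h)=v-u,\qquad u\le L_t(h^*).
\end{equation}
Note also that $a_t$ is nondecreasing and $a_t\ge D\ge1$.

\emph{Step 1: $h^*$ is never rejected.} We show by induction on $t$ that
\begin{equation}\label{eq:star}
L_t(h^*)-\hat L_t\le4\sqrt{DL_t(h^*)}.
\end{equation}
This inequality implies $\sqrt{L_t(h^*)}\le\hat L_t^{1/2}+4\sqrt D$. By Cauchy--Schwarz it then gives
\begin{equation}\label{eq:17}
DL_t(h^*)\le17a_t^2,\qquad L_t(h^*)-\hat L_t\le4\sqrt{DL_t(h^*)}\le17a_t,\qquad h^*\in V_t.
\end{equation}
The case $t=0$ is trivial. For the induction step, take any $h$ with $\Gamma_t(h)<0$. Let $r<t$ be the last time with $\Gamma_r(h)\ge0$. The integer $\Gamma_j(h)$ changes by at most one per step, so $\Gamma_r(h)=0$. For $r\le j<t$ we have $L_j(h)\le L_j(h^*)$ and $h^*\in V_j$, hence $h\in V_j$. Now \eqref{eq:faithful} and \eqref{eq:gain} give $-\Gamma_t(h)\le4\sqrt{DL_t(h^*)}$, which proves \eqref{eq:star}.

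\emph{Step 2: a minimizer has not been rejected recently.} Let $h$ minimize $L_t$, so that $\Gamma_t(h)\le0$. Suppose that $h\notin V_j$ for some $j\in[r_t,t]$, and take the last such $j$. Then $j<t$, and \eqref{eq:17} gives $\Gamma_j(h)>43a_j\ge21a_t$. Hence $\Gamma_{j+1}(h)>20a_t$. But \eqref{eq:faithful} applies on $(j+1,t]$, and with \eqref{eq:gain} and \eqref{eq:17} it yields $\Gamma_{j+1}(h)-\Gamma_t(h)\le17a_t$. This is a contradiction.

\emph{Step 3: conclusion.} By Step 2, \eqref{eq:faithful} applies on $I=(r_t,t]$. Together with \eqref{eq:17} it gives
\[
v-u\le17a_t,\qquad Du\le17a_t^2,\qquad Dv\le Du+17Da_t\le34a_t^2.
\]
Inserting these bounds in \eqref{eq:excess} shows that $(t-r_t)(R(h)-R^*)\le38a_t\le\tau_t$.
\end{proof}

The denominator in Theorem~\ref{thm:erm} counts stream points, whether they were queried or not. If $\beta$ is known, a fixed threshold gives a stronger conclusion.

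\begin{theorem}[Exact Recovery of Passive ERM]\label{thm:exact}
Let $a=4\sqrt{\beta nD}+4D$, and use the threshold $\tau_t=2a+1$ in Definition~\ref{def:safe}. On $\mathcal E$, for every safeguarded query algorithm and every $t\le n$, the minimizers of $L_t$ are exactly the empirical risk minimizers for the fully labeled sample $(X_j,Y_j)_{j\le t}$.
\end{theorem}

\begin{proof}
On $\mathcal E$ we always have $\sqrt u\le\sqrt{\beta n}+\sqrt D$, so \eqref{eq:gain} gives $u-v\le a$. The induction of Step 1 now shows that $L_j(h^*)-\hat L_j\le a$ and $h^*\in V_j$ for all $j$. Define $\bar\Gamma_t(h)$ like $\Gamma_t(h)$, but on the fully labeled sample. If $h\in V_j$ for all $j\le t$, then $\bar\Gamma_t(h)=\Gamma_t(h)$. It remains to show that any other $h$ minimizes neither quantity.

Whenever $h\notin V_j$, we have $\Gamma_j(h)>a+1$. At the first such $j$ we also have $\bar\Gamma_j(h)=\Gamma_j(h)$, so $\bar\Gamma_t(h)\ge\bar\Gamma_j(h)-a>0$. At the last such $j\le t$, either $j=t$ or \eqref{eq:faithful} applies on $(j+1,t]$. In both cases $\Gamma_t(h)\ge\Gamma_j(h)-1-a>0$.
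\end{proof}

\begin{remark}
The cost of flipping a prediction was used as a query statistic in~\cite{DHM07}, with inferred labels as constraints, and in~\cite{BHLZ10}, with importance weights. Theorems~\ref{thm:erm} and~\ref{thm:exact} show that both corrections can be dropped. Restarting a comparison at the last crossing of a level is familiar from the CUSUM test~\cite{Pag54}.

We do not use~\cite[Theorem 2]{MSI24}. For the Kantorovich metric, that statement needs an additional regularity assumption on $P_{Y|X}$. To see this, take the absolute loss, the single hypothesis $h\equiv0$, the marginal $\delta_0$ and the query distribution $\delta_\rho$, with label $1$ at $0$ and label $0$ at $\rho>0$. The true risk is $1$, while the bound tends to $\rho$.
\end{remark}

\subsection{Bounding the Number of Queries}\label{sec:count}

Let $N_t$ be the number of contested points up to time $t$. This is the number of labels used by the algorithm that queries nothing else. The usual counting arguments rely on shrinking version spaces, and the next lemma replaces them. It holds for either choice of threshold.

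\begin{lemma}\label{lem:count}
Fix a safeguarded query algorithm. With probability at least $1-\delta$, the event $\mathcal E$ occurs and the following holds for all $t\in[n]$ and $M\ge D$. Suppose that for all $j<t$, every $h\in V_j$ disagrees with $h^*$ on at most $M$ of the points queried up to time $j$. Then
\[
N_t\le C\min\{\st,\theta(M/t)^2\}\,M\log(e+t/M).
\]
\end{lemma}

\begin{proof}
Let $U_j\subseteq\mathbb X$ be the set on which $V_{j-1}$ is not unanimous. It is determined before $X_j$ arrives. On $\mathcal E$ we have $h^*\in V_{j-1}$, so $U_j=\bigcup_{h\in V_{j-1}}\Delta_h$. Set $\lambda_j=\sum_{i\le j}\one_{U_i}$.

\emph{Step 1: from counts to integrals.} We pass to a finite net, as in smoothed online learning~\cite{HRS20}. By~\cite{Hau95} there is $\HH_0\subseteq\HH$ with $\log|\HH_0|\le Cd\log n$ such that every $h\in\HH$ has some $h'\in\HH_0$ with $P_X(h\ne h')\le1/n$. On $\mathcal E$, the two differ on at most $(1+\sqrt D)^2\le4D$ stream points.

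Apply Lemma~\ref{lem:mart} to the events $X_j\in U_j$, and to the events $X_j\in U_j\cap\Delta_{h'}$ for each $h'\in\HH_0$. The total failure probability is at most $\delta/2$. We obtain $N_t\le2\int\lambda_t\,dP_X+D$. Since $\lambda_j\le n$, we also obtain
\begin{equation}\label{eq:load}
\int_{\Delta_h}\lambda_j\,dP_X\le1+2(M+4D)+2D\le13M\qquad(j<t,\ h\in V_j).
\end{equation}
From now on the stream is fixed, and we bound $\int\lambda_t\,dP_X$.

\emph{Step 2: the star number.} Assume $\st<\infty$ and fix an integer $k\ge2$. Mark each time in $[t]$ independently with probability $1/k$. Let $j(x)$ be the first marked time $j$ with $x\in U_j$, and set
\[
A=\{x:j(x)\text{ exists and }\lambda_{j(x)-1}(x)\ge k\}.
\]
A point with $\lambda_t(x)\ge2k$ lies in $A$ with probability at least $(1-1/k)^k\bigl(1-(1-1/k)^k\bigr)\ge1/7$.

Fix the marks. For $x\in A$, choose $h_x\in V_{j(x)-1}$ with $x\in\Delta_{h_x}$. Any $x'\in A\cap\Delta_{h_x}$ lies in $U_{j(x)}$. Hence $j(x')\le j(x)$, and so $\lambda_{j(x)-1}(x')\ge k$. By \eqref{eq:load},
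\[
P_X(A\cap\Delta_{h_x})\le13M/k.
\]
Every finite subset of $A$ is covered by at most $\st$ of the sets $\Delta_{h_x}$. Indeed, each set in a minimal cover contains a point that lies in no other, and these points form a star with $h_0=h^*$. If $P_X(A)>0$, apply this to an i.i.d.\ sample from $P_X(\cdot\mid A)$ whose size tends to infinity. Theorem~\ref{thm:vc} then gives $P_X(A)\le13\st M/k$.

Averaging over the marks yields $P_X(\lambda_t\ge2k)\le91\st M/k$. Therefore
\[
\int\lambda_t\,dP_X\le\sum_{i=1}^t\min\{1,C\st M/i\}\le C\st M\log(e+t/M).
\]

\emph{Step 3: the disagreement coefficient.} Let $\theta=\theta(M/t)$ and $\rho_j=\sup_{h\in V_{j-1}}P_X(\Delta_h)$. The times with $\rho_j\le M/t$ contribute at most $\theta M$ to $\int\lambda_t\,dP_X=\sum_jP_X(U_j)$.

For $r=2^iM/t$ with $i\ge1$, let $J=\{j\le t:r/2<\rho_j\le r\}$. For $j\in J$ choose $h_j\in V_{j-1}$ with $P_X(\Delta_{h_j})>r/2$, and put $f=\sum_{j\in J}\one_{\Delta_{h_j}}$. Then $\int f\,dP_X\ge|J|r/2$, and the support of $f$ has measure at most $\theta r$. Expanding the square and using \eqref{eq:load} gives $\int f^2\,dP_X\le27M|J|$. By Cauchy--Schwarz, $|J|\le108\theta M/r$. These times thus contribute at most $|J|\theta r\le108\theta^2M$. At most $C\log(e+t/M)$ values of $r$ occur.
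\end{proof}

\begin{theorem}[Label Complexity]\label{thm:labels}
Let $n\ge n_0:=\lceil C_1D(\beta+\varepsilon)/\varepsilon^2\rceil$, where $C_1$ is a large universal constant. Run a safeguarded query algorithm with $\tau_t=60a_t$, and stop at the first $t$ with $\tau_t\le\varepsilon(t-r_t)$. With probability at least $1-\delta$, it stops by time $n_0$, every minimizer of $L_t$ has risk at most $R^*+\varepsilon$, and
\[
N_t\le C\min\Bigl\{\st,\ \theta(\beta+\varepsilon)^2,\ \frac1{\beta+\varepsilon}\Bigr\}\Bigl(1+\frac{\beta^2}{\varepsilon^2}\Bigr)D\log\Bigl(e+\frac1{\beta+\varepsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
The risk bound is Theorem~\ref{thm:erm}. Suppose that the algorithm has not stopped by time $n_0$. Put $t_0=n_0$ and $t_{i+1}=r_{t_i}-1$, until the value $-1$ is reached. Then $t_i-t_{i+1}\le61a_{t_i}/\varepsilon$, and $a_{t_{i+1}}<a_{t_i}/2$ whenever $t_{i+1}\ge0$. Summing gives $n_0\le122a_{n_0}/\varepsilon$. By \eqref{eq:noise},
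\[
\varepsilon^2n_0^2\le122^2D(2\beta n_0+3D).
\]
The definition of $n_0$ gives $\varepsilon^2n_0^2\ge C_1D(\beta n_0+C_1D)$, which is a contradiction for large $C_1$.

For $j\le n_0$, a hypothesis $h\in V_j$ disagrees with $h^*$ on at most
\[
L_j(h)+L_j(h^*)\le2L_j(h^*)+\tau_j\le C(\beta n_0+D)
\]
queried points. Since $\varepsilon n_0\ge D$, Lemma~\ref{lem:count} applies to the run continued up to time $n_0$, with $M=C(\beta+\varepsilon)n_0$. This gives the first two terms of the minimum. The third follows from $N_t\le n_0$.
\end{proof}

The algorithm does not need to know $\beta$, $\st$ or $\theta$. The smallest $n\ge3C_1D/\varepsilon^2$ works for every $\beta$, and gives $D=O(d\log(d/\varepsilon)+\log(1/\delta))$. For $\beta=O(\varepsilon)$ and $\st<\infty$, the number of labels is polylogarithmic in $1/\varepsilon$. In the setting of Theorem~\ref{thm:exact}, the same application of Lemma~\ref{lem:count} gives $N_n\le C\st(\beta n+D)\log n$.

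\subsection{Mapping Learning Settings to Lower Bounds}\label{sec:lower}

For the lower bounds we give the query algorithm more power.

\begin{definition}[Plain Learner]
A plain learner with budget $m$ knows $P_X$. It adaptively chooses at most $m$ points in the support of $P_X$, possibly at random and with repetitions, and receives an independent label for each. It outputs a minimizer over $\HH$ of the number of mistakes on all these examples, breaking ties as it likes. It is \emph{$(\varepsilon,\beta)$-accurate} if, whenever $P$ has marginal $P_X$ and $R^*\le\beta$, the output has risk at most $R^*+\varepsilon$ with probability at least $9/10$.
\end{definition}

This covers stream-based and pool-based algorithms with unlimited unlabeled data. Both lower bounds exploit the same effect. To decide between two nearly tied hypotheses, the learner must buy many labels at points where the better one errs. These labels count in favor of many bad rivals, and each rival must then be outvoted separately.

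We use finitely supported marginals. Each point $x$ has a \emph{preferred} label, which occurs with probability $(1+\eta(x))/2$, and we call $\eta(x)\ge0$ its \emph{bias}. A classifier is \emph{right} at $x$ if it predicts the preferred label. Being wrong at $x$ raises its risk by $P_X(x)\eta(x)$. It raises its training error by $S(x)$, the number of preferred minus the number of other labels received at $x$. We write $S(Z)=\sum_{x\in Z}S(x)$. Given an integer $q$, we put
\[
\mu=\frac{\beta}{3q},\qquad\alpha=\frac{30\varepsilon}{\beta},\qquad\text{so that}\quad\mu\alpha=\frac{10\varepsilon}q.
\]
The next lemma adapts the testing argument of~\cite{Kaa06,BDL09}.

\begin{lemma}\label{lem:test}
Let $Z_1,\dots,Z_q$ be disjoint sets. Let $P_\omega$, $\omega\in\{0,1\}^q$, be distributions with $R^*\le\beta$ that differ only in the bias on each $Z_i$, which is $\frac12+(2\omega_i-1)\alpha$. Let $g_\sigma\in\HH$, $\sigma\in\{0,1\}^q$, be distinct on the support. Assume that every $h\in\HH$ with excess risk at most $\varepsilon$ under $P_\omega$ agrees on the support with some $g_\sigma$ such that $\|\sigma-\omega\|_1\le q/10$.

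Run an $(\varepsilon,\beta)$-accurate learner with $\omega$ drawn uniformly. Let $A_i$ be the event that its output agrees on the support with some $g_\sigma$ with $\sigma_i=0$. If $\alpha\le c$, then
\[
\E\sum_{i=1}^q\one_{A_i}S(Z_i)\ge cq/\alpha^2.
\]
\end{lemma}

\begin{proof}
Assume $\alpha\le1/8$. Guess $\omega_i=0$ on $A_i$, and $\omega_i=1$ otherwise. The expected number of wrong guesses is at most $q/10+q/10$. Hence
\[
\sum_i\bigl(\Pr(A_i\mid\omega_i=0)-\Pr(A_i\mid\omega_i=1)\bigr)\ge3q/5.
\]
Generate the answers to the queries in $Z_i$ from one i.i.d.\ sequence of signs, with $+1$ standing for the preferred label. Let $m_i$ be the number of these queries, and let $T=\lfloor1/(350\alpha^2)\rfloor$. The event $A_i\cap\{m_i\le T\}$ depends on this sequence only through its first $T$ terms. The two possible laws of a term have Kullback--Leibler divergence at most $7\alpha^2$. By Pinsker's inequality, the probability of the event changes by at most $1/10$ with $\omega_i$. It follows that $\sum_i\Pr(A_i,\,m_i>T\mid\omega_i=0)\ge q/2$, and so $\sum_i\Pr(A_i,\,m_i>T)\ge q/4$.

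Let $W_i=\sup_{j\ge0}(j/4-S_{i,j})$, where $S_{i,j}$ is the $j$-th partial sum of the sequence. The signs have mean at least $3/8$, so Hoeffding's inequality gives $\E W_i\le\sum_j2je^{-j/128}\le C$. Since $S(Z_i)\ge m_i/4-W_i$, the expectation in the lemma is at least $qT/16-Cq$.
\end{proof}

\begin{theorem}[General Hypothesis Classes]\label{thm:lower}
Let $3\le d\le s$ be integers, let $\beta\le c$ and $\varepsilon\le c\beta$. There are a class with VC dimension at most $d$ and star number at most $s$, and a marginal, for which every $(\varepsilon,\beta)$-accurate plain learner has
\[
m\ge c\,d\,\min\{s,1/\beta\}\,\beta^2/\varepsilon^2.
\]
\end{theorem}

\begin{proof}
Let $q=\lfloor d/3\rfloor$ and $k=\lfloor\min\{s/3,1/(2\beta)\}\rfloor$. For $i\in[q]$ take points $z_i$ and $b_i$ of mass $\mu$ each, with biases $\frac12+(2\omega_i-1)\alpha$ and $\frac12$. Take noise-free points $e_1,\dots,e_k$ of mass $\beta$ each, and put the remaining mass on a noise-free point $e_0$. The class consists of the following hypotheses, for $\sigma\in\{0,1\}^q$ and $j\in[k]$.
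\begin{itemize}
\item $g_\sigma$ is wrong exactly at the $z_i$ with $\sigma_i=0$ and the $b_i$ with $\sigma_i=1$.
\item $g_{\sigma,j}$ is wrong exactly at $e_j$ and the $b_i$ with $\sigma_i=1$.
\end{itemize}
The star number is at most $2q+k\le s$. A shattered set contains at most one $e_j$, and there are at most $2^{q+1}$ patterns on the other points. The VC dimension is therefore at most $q+2\le d$.

We have $R(g_\omega)\le2\beta/3$, $R(g_{\sigma,j})\ge\beta$ and $R(g_\sigma)-R(g_\omega)=\mu\alpha\|\sigma-\omega\|_1$. Hence Lemma~\ref{lem:test} applies with $Z_i=\{z_i\}$. If the output is $g_\sigma$, its training error is at most that of each $g_{\sigma,j}$, which means that $\sum_{i:\sigma_i=0}S(z_i)\le S(e_j)$. Summing over $j$ gives $k\sum_i\one_{A_i}S(z_i)\le m$. For any other output the left-hand side is zero. Taking expectations gives $m\ge ckq/\alpha^2$.
\end{proof}

For $q=1$, the points $z_1,b_1,e_1,\dots,e_k$ form a hollow star in the sense of~\cite{BHMZ20}. By Helly's theorem, linear classifiers in a fixed dimension have no large hollow stars. We obtain the rivals instead from the point-line configuration of Elekes~\cite{Ele02}.

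\begin{theorem}[Linear Hypothesis Classes]\label{thm:linear}
Let $\HH$ consist of all classifiers $x\mapsto\operatorname{sign}(w^Tx+b)$ on $\mathbb R^p$, where $p\ge6$. Let $\beta\le c$ and $\varepsilon\le\beta^4/p$. There is a marginal for which every $(\varepsilon,\beta)$-accurate plain learner has
\[
m\ge c\,p\,\beta/\varepsilon^2.
\]
\end{theorem}

\begin{proof}
Let $q=p-5$ and $k=\lfloor1/(14\beta)\rfloor\ge3$. In the plane with coordinates $(\xi,\zeta)$, consider the grid $G=[k]\times[2k^2]$ and the $k^3$ affine functions
\[
\ell=\zeta-\kappa\xi-\kappa',\qquad\kappa\in[k],\ \kappa'\in[k^2],
\]
which we call lines. Each line vanishes at exactly $k$ points of $G$. At most $k$ lines vanish at any point of the plane.

\emph{Step 1: a system of linear conditions.} The unknown is $(w,v)\in\mathbb R^{q+6}$. Here $v\in\mathbb R^q$, and $w$ is a linear functional on the polynomials of degree at most two in $\xi,\zeta$. For each $i\in[q]$, \emph{block} $i$ consists of the conditions
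\[
z_{i,\ell}:\ w(\ell^2)\le v_i\ \text{ for each line }\ell,\qquad b_i:\ v_i\le0,\qquad c_i:\ v_i<0.
\]
We write $Z_i$ for the set of all $z_{i,\ell}$. We add the condition $e_0:\ w(1)>0$ and the following \emph{guards}, at most $6k^3$ in number:
\begin{enumerate}
\item[(a)] $e_j:\ w\bigl((\xi-j_1)^2+(\zeta-j_2)^2\bigr)>0$ for each $j=(j_1,j_2)\in G$;
\item[(b)] $w(\ell^2-\ell)\ge0$ and $w(\ell^2+\ell)\ge0$ for each line $\ell$;
\item[(c)] $w(\xi-1)\ge0$, $w(k-\xi)\ge0$, and $w((\xi-i)(\xi-i-1))\ge0$ for $i\in[k-1]$.
\end{enumerate}
We single out two families of parameters, both with $w(1)=1$.
\begin{itemize}
\item For $g_\sigma$, let $w$ be the average over $G$. Let $v_i=-1$ if $\sigma_i=0$, and let $v_i$ be large if $\sigma_i=1$. All guards hold. In block $i$, exactly $b_i$ and $c_i$ hold if $\sigma_i=0$, and exactly the conditions in $Z_i$ hold if $\sigma_i=1$.
\item For $g_{\sigma,j}$, let $w$ be evaluation at $j\in G$. Let $v_i=0$ if $\sigma_i=0$, and let $v_i$ be large if $\sigma_i=1$. Compared with $g_\sigma$, this loses $e_j$. In each block with $\sigma_i=0$ it loses $c_i$ and gains the $z_{i,\ell}$ with $\ell(j)=0$. Nothing else changes.
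\end{itemize}

\emph{Step 2: from conditions to labeled points.} Each condition has the form $f\ge0$ or $f>0$ with $f$ linear. Except for $e_0$, replace it by $f+\rho^2w(1)>0$ or $f-\rho w(1)>0$, respectively. For small $\rho>0$, each $g_\sigma$ and $g_{\sigma,j}$ satisfies the same conditions as before, and none of the new forms vanishes there.

Moreover, a subsystem that was infeasible on $\{w(1)=1\}$ remains so. Indeed, by Motzkin's transposition theorem~\cite{Sch86}, some nonnegative combination of its forms is constant on this hyperplane, and either the constant is negative, or it is zero and a strict condition has positive weight. In both cases the constant is negative after the replacement.

Choose coordinates on $\mathbb R^{p+1}$ in which every new form has a nonzero last coefficient. After positive scaling, its coefficient vector is $y\,(x,1)$ with $x\in\mathbb R^p$ and $y=\pm1$. We identify the condition with the point $x$ and the preferred label $y$. Only guards of types (b) and (c) can yield the same point. They then have the same label, and we add their masses.

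On a finite set, every linear classifier can be realized with no point on its boundary. So if $h\in\HH$ is right at $e_0$, there is $(w,v)$ with $w(1)=1$ that satisfies all the original conditions at which $h$ is right.

\emph{Step 3: the distributions.} Spread mass $\mu$ uniformly over $Z_i$, with bias $\frac12+(2\omega_i-1)\alpha$. Give $b_i$ and $c_i$ mass $\mu$ each, with biases $\frac12-3/k^3$ and $3/k^3$. The guards are noise-free, with mass $\beta/k^2=3q\mu/k^2$ each. This uses mass at most $\beta+6k\beta\le1/2$. The rest goes to the noise-free point $e_0$. Then
\[
R(g_\omega)\le\beta,\qquad R(g_\sigma)-R(g_\omega)=\mu\alpha\|\sigma-\omega\|_1.
\]
Since $\alpha\le1/8$, being wrong at any one point costs at least $3\mu/(8k^3)$ in risk. At a point of $Z_i$ it costs at most $\mu/k^3$.

\emph{Step 4: only the $g_\sigma$ are accurate.} Let $h\in\HH$ agree with no $g_\sigma$ on the support. We claim that
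\begin{equation}\label{eq:gap}
R(h)-R(g_\omega)\ge\frac{3\mu}{8k^3}=\frac{\beta}{8qk^3}>\varepsilon.
\end{equation}
This is clear if $h$ is wrong at $e_0$. Otherwise take $(w,v)$ from Step 2. Let $o=(w(\xi),w(\zeta))$, so that $w(\ell)=\ell(o)$, and let $t$ be the number of guards at which $h$ is wrong.

If $h$ is wrong at both $b_i$ and $c_i$, block $i$ costs at least as much as it does for $\sigma_i=1$. In every other block, $v_i\le0$. If $h$ is right at $z_{i,\ell}$ in such a block, then $w(\ell^2)\le0$. So either $h$ is wrong at one of the two guards (b) for $\ell$, or $w(\ell^2)=\ell(o)=0$. Hence $h$ is right at no more than $t+k$ points of $Z_i$. For $t\ge1$ it follows that
\[
R(h)-R(g_\omega)\ge\frac{3tq\mu}{k^2}-\frac{q(t+k)\mu}{k^3}\ge\frac{q\mu}{k^2}.
\]

Now let $t=0$, so that $w(\ell^2)\ge|\ell(o)|$ for all lines. Suppose that $w(\ell^2)=0$ for three lines. They pass through $o$ with distinct slopes. Their squares, together with $1,\xi,\zeta$, therefore span all polynomials of degree at most two, and so $w$ is evaluation at $o$. The guards (c) force the first coordinate of $o$ to lie in $[k]$. Since $o$ lies on a line, $o\in G$. This violates the guard $e_o$.

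Thus, in a block with $v_i\le0$, the classifier $h$ is right at no more than two points of $Z_i$. If there is such a point, then $v_i=0$ and $h$ is wrong at $c_i$. The block then costs at least $(3-2)\mu/k^3$ more than it does for $\sigma_i=0$. In all remaining cases, the set of points of the block at which $h$ is right is contained in $Z_i$ or in $\{b_i,c_i\}$, and a proper inclusion costs at least $3\mu/(8k^3)$. This proves \eqref{eq:gap}, and so Lemma~\ref{lem:test} applies.

\emph{Step 5: outvoting the rivals.} If the output agrees with $g_\sigma$, comparing its training error with that of $g_{\sigma,j}$ gives
\[
\sum_{i:\sigma_i=0}\ \sum_{\ell:\ell(j)=0}S(z_{i,\ell})\le S(e_j)+\sum_{i:\sigma_i=0}S(c_i).
\]
Sum over the $2k^3$ points $j\in G$. Each line occurs exactly $k$ times, so
\[
k\sum_i\one_{A_i}S(Z_i)\le m+2k^3\sum_i|S(c_i)|.
\]
This holds trivially for all other outputs. Let $m_i'$ be the number of queries at $c_i$. Then $S(c_i)-3m_i'/k^3$ is the final value of a martingale, with second moment at most $\E m_i'$. Hence $\E\sum_i|S(c_i)|\le3m/k^3+\sqrt{qm}$. Lemma~\ref{lem:test} now yields
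\[
ckq/\alpha^2\le7m+2k^3\sqrt{qm}\le8m+k^6q.
\]
Since $\alpha\le30\beta^3$, we have $\alpha^2k^5\le\beta$. For small $\beta$, the term $k^6q$ is therefore at most half of the left-hand side. We conclude that $m\ge ckq/\alpha^2\ge c\,p\beta/\varepsilon^2$.
\end{proof}

\begin{remark}
Neither family $P_\omega$ is hard to learn. With $O(1/\alpha^2)$ queries in each $Z_i$, that is, $O(q\beta^2/\varepsilon^2)$ in total, one can estimate $\omega$ and output an accurate $g_\sigma\in\HH$. The additional labels are needed only to make an accurate hypothesis the minimizer of the training error.
\end{remark}

\section{Conclusion and Outlook}

Plain ERM is a valid principle for agnostic AL, and it does not require representative queries. Any stream-based query heuristic acquires a generalization bound once it also queries the contested points. For $\varepsilon\le c\beta$, querying only those points is minimax optimal for plain ERM, up to logarithms. At high accuracy, the worst-case price of leaving the training step unchanged is a factor $\min\{\st,1/\beta\}$, again up to logarithms.

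Our lower bounds concern the worst class with given $d$ and $\st$, and linear classifiers in at least six dimensions. A characterization for every individual class remains open, including linear classifiers in dimensions two to five. The results are statistical and use exact minimization of the zero-one loss. It would be useful to know whether a similar safeguard exists for training with convex surrogate losses.

\appendix
\section{Learning with Bounded Noise}\label{app}

Under bounded noise and for $\st<\infty$, the same rule saves exponentially many labels even when $R^*$ is large. It does not need to know the noise level.

\begin{theorem}[Massart Noise]
Assume that $h^*(X)\,\E[Y\mid X]\ge\eta>0$ almost surely. Query exactly the contested points, with $\tau_t=60a_t$. With probability at least $1-2\delta$,
\[
N_n\le C\st^2D(\log n)^2/\eta^2.
\]
In particular, with $n$ chosen as after Theorem~\ref{thm:labels}, the number of labels is polylogarithmic in $1/\varepsilon$.
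\end{theorem}

\begin{proof}
Let $n_t(h)$ be the number of points in $\Delta_h$ queried up to time $t$. At each of them, $\Gamma_t(h)$ changes by $\pm1$ with conditional mean at least $\eta$. By Hoeffding's lemma, $\exp(\eta^2n_t(h)/2-\eta\Gamma_t(h))$ is a supermartingale. Apply Ville's inequality to each member of the net $\HH_0$ from Lemma~\ref{lem:count}. With probability at least $1-\delta$,
\[
n_t(h')\le2\Gamma_t(h')/\eta+2D/\eta^2\qquad(h'\in\HH_0,\ t\le n).
\]
On $\mathcal E$, passing from $h$ to its neighbor $h'$ changes $n_t$ and $\Gamma_t$ by at most $4D$. Every $h\in V_t$ has $\Gamma_t(h)\le\tau_n$. So Lemma~\ref{lem:count} applies with $M=C(\tau_n/\eta+D/\eta^2)$. Since $\hat L_n\le N_n$, we obtain
\[
N_n\le C\st\bigl(\sqrt{DN_n}/\eta+D/\eta^2\bigr)\log n.
\]
Solving for $N_n$ proves the claim.
\end{proof}

\end{document}
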